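\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\e}{\mathbf e}
\newcommand{\B}{\mathcal B}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H^{d-1}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Minimal Resistance of Nonconvex Bodies\\ in a Medium of Positive Temperature:\\ Critical Velocity and an Arrhenius Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Newton's problem in a rarefied medium with thermal motion, with no assumption of convexity, symmetry or single impact. The body lies in a convex container, encloses a given set, and has at least a given volume. We bound the least resistance from both sides in terms of a maximal flow constant $\kappa\in(0,1)$ of these data. If thermal speeds are bounded, the infimum of resistance is positive below an explicit critical velocity and is zero from that velocity on. In a gaussian medium it equals $\exp(-\kappa V^2/2+O(\log V))$ as the velocity $V$ tends to infinity, whereas for convex bodies it grows like $V^2$. The results hold for connected bodies in every dimension $d\ge3$, and for possibly disconnected bodies in the plane.
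\end{abstract}

\section{Introduction}

In the \emph{Principia}, Newton asked which shape a body should have in order to meet the least resistance in a rarefied medium. His medium is made of point particles that are at rest, do not interact, and bounce elastically off the body. His bodies are convex solids of revolution of given length and width. Both the medium and the class of bodies have since been varied in many ways; see \cite{BK,book}.

Once a particle may be reflected several times, resistance can be eliminated. This was discovered by Plakhov \cite{P03}. Aleksenko and Plakhov \cite{AP} found bodies of exactly zero resistance that fill almost all of their convex hull. Plakhov \cite{P12} proved that, for convex bodies $K\subset\inte C$ in $\RR^3$, the infimum of resistance over connected bodies between $K$ and $C$ is zero. In all these results the particles arrive from a single direction, that is, the temperature is zero.

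Plakhov and Torres \cite{PT04,PT05} solved the problem at positive temperature for convex axisymmetric bodies. In a gaussian medium of variance $1$, their least resistance grows like the square of the velocity $V$. For nonconvex bodies in a nonparallel flux, the closest results concern the resistance averaged over all directions \cite{P09,P17,PR24}. To our knowledge, it has not been determined how much of the zero-resistance phenomenon survives thermal motion. This is the question answered here.

We suppose that the body lies in a convex container $C\subset\RR^d$, contains a set $K\subset\inte C$, and has volume at least $m$. Let $q_*$ be the largest speed of a uniform incompressible stream that can be diverted inside $C$ so as to avoid $K$ and leave room for the volume $m$, without its speed exceeding $1$. Put $\kappa=q_*^{2/(d-1)}$, and let $\mathrm R(V)$ be the infimum of resistance. We estimate $\mathrm R(V)$ from both sides for every medium of the kind considered in \cite{PT04}. Two consequences are the following. If $r_0\le\infty$ is the maximal thermal speed, then
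\[
\mathrm R(V)=0\quad\Longleftrightarrow\quad V\ge r_0/\sqrt\kappa .
\]
In the gaussian medium, for all $V\ge1$,
\[
c\,V^{d-3}e^{-\kappa V^2/2}\le \mathrm R(V)\le c^{-1}V^{d-1}e^{-\kappa V^2/2}.
\]
For example, let $d=3$. Then $\kappa=1-m/|C|$ if only the volume is constrained, and $\kappa=1-a^2$ for bodies between concentric balls of radii $a<1$ and $1$.

The lower bound uses phase volume, as do \cite{PR11,P17,PR24} and the sine law of nonimaging optics \cite{WMB}. We combine this with a version of the continuous max-flow min-cut duality \cite{Strang}. The upper bound is obtained by piercing a solid block with thin channels. Channels that narrow and widen again appear at zero temperature in \cite{AP}. The adiabatic invariant of a slowly varying channel is familiar from light guides and magnetic mirrors; see \cite{Sales} for planar billiards. We prove the version needed for curved channels, and show that such channels can be packed along a nearly maximal flow with almost no loss of capacity. This is why the two bounds meet at the same $\kappa$.

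In section~\ref{sec:2} we derive a formula for resistance and state the general theorem. Its lower bound is proved in section~\ref{sec:3} and its upper bound in section~\ref{sec:4}. Section~\ref{sec:5} treats bounded and gaussian distributions of velocities.

\section{Calculation of Resistance in the General Case}\label{sec:2}

Let $d\ge2$. The body is at rest, and the flux has mean velocity $V\e$, where $V>0$ and $|\e|=1$. Following \cite{PT04}, we assume that

(i) the density of the distribution over velocities is $\rho(v)=\sigma(|v-V\e|)$;

(ii) $\sigma\ge0$ is continuous, non-increasing and not identically zero, and $\int_0^\infty r^{d+1}\sigma(r)\,dr<\infty$.

A \emph{body} is a compact set $\B$ which is the closure of its interior, and whose boundary has finite $\HH$-measure and is a smooth hypersurface outside a closed $\HH$-null set. If $d\ge3$, the interior is also required to be connected.

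Fix a compact convex set $C$ with $0\in\inte C$. Fix a set $K\subset\inte C$ which is either empty or the closure of an open set with Lipschitz boundary, and a number $0<m<|C|$. A body is \emph{admissible} if
\[
K\subset\B\subset C,\qquad |\B|\ge m .
\]
The choice $m=|K|$ removes the volume constraint. We put $\Omega=|C|-m$ and $x_+=\max\{x,0\}$, and denote by $a_{d-1}$ the volume of the unit ball in $\RR^{d-1}$. The signs $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $d,\e,K,C,m$.

Let $n_x$ be the outer normal to $\partial C$, and set
\[
\Gamma_\pm=\{(x,\omega)\in\partial C\times S^{d-1}:\ \pm\,\omega\cdot n_x>0\},\qquad
d\mu=|\omega\cdot n_x|\,d\HH(x)\,d\omega .
\]
We use the standard properties of billiards (see \cite{book}). The passage from one hypersurface to another along trajectories preserves the measure $|\omega\cdot n|\,d\HH d\omega$, and along trajectories of unit speed the phase volume $dx\,d\omega$ equals $d\mu$ times the element of time. Since $\partial\B$ has finite area, almost every particle entering $C$ leaves it after finitely many regular reflections. This defines a scattering map $S:\Gamma_-\to\Gamma_+$, $(x,\omega)\mapsto(x^+,\omega^+)$, which is a measure-preserving bijection up to null sets.

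Write $s=\omega\cdot\e$ and $s^+=\omega^+\cdot\e$. The mass flux of particles with velocity $r\omega$ is $r^d\rho(r\omega)\,dr\,d\mu$, and each unit of mass gives the body the momentum $r(s-s^+)$ in the direction $\e$. The resistance is therefore
\begin{equation}\label{R}
R(\B)=\int_{\Gamma_-}w(s)\,(s-s^+)\,d\mu ,
\end{equation}
where
\begin{equation}\label{w}
w(t)=\int_0^\infty r^{d+1}\,\sigma\bigl(\sqrt{r^2-2rVt+V^2}\bigr)\,dr,\qquad -1\le t\le1 .
\end{equation}
For convex bodies this is the functional of \cite{PT04}, up to a factor $2$. By (ii), $w$ is finite, continuous and non-decreasing. Denote by $\mathrm R(V)$ the infimum of $R(\B)$ over admissible bodies.

The medium can be separated from the body as follows. Put
\[
\Gamma_\pm^t=\Gamma_\pm\cap\{s>t\},\qquad Z_t=S(\Gamma_-^t)\,\triangle\,\Gamma_+^t,\qquad
\phi_\B(t)=\int_{\Gamma_-^t}(s-s^+)\,d\mu .
\]

\begin{lemma}\label{layer}
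For every body $\B\subset C$,
\[
R(\B)=\int_{-1}^1\phi_\B(t)\,dw(t),\qquad \phi_\B(t)=\int_{Z_t}|s-t|\,d\mu\ \ge0 .
\]
\end{lemma}

\begin{proof}
Since $\int_{\partial C}\omega\cdot n_x\,d\HH=0$ for each $\omega$, the function $s$ has the same distribution on $\Gamma_-$ as on $\Gamma_+$. In particular $\int_{\Gamma_-}(s-s^+)\,d\mu=0$. The first formula follows on substituting $w(s)=w(-1)+\int_{-1}^s dw$ in (\ref{R}). Next, writing $s-s^+=(s-t)-(s^+-t)$, one gets
\[
\phi_\B(t)=\int_{\Gamma_+^t}(s-t)\,d\mu-\int_{S(\Gamma_-^t)}(s-t)\,d\mu .
\]
The integrals over the common part cancel, and the second formula remains.
\end{proof}

We now define the constant that governs the problem. Let $\mathcal J$ be the set of measurable vector fields $J$ on $C$ such that
\[
|J|\le1,\qquad J=0\ \text{ on }K,\qquad \int_C|J|\,dx\le\Omega .
\]
A \emph{flow of rate} $q\ge0$ is a field $J\in\mathcal J$ which, extended by $q\e$ outside $C$, is divergence free in $\RR^d$ in the sense of distributions. Equivalently,
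\begin{equation}\label{flow}
\int_C J\cdot\nabla u\,dx=qF(u)\quad\text{for all }u\in C^\infty(\RR^d),
\end{equation}
where
\[
F(u)=\int_C\e\cdot\nabla u\,dx=\int_{\partial C}u\;\e\cdot n_x\,d\HH .
\]
Let $q_*$ be the supremum of the rates of flows, and put
\begin{equation}\label{kappa}
\kappa=q_*^{2/(d-1)},\qquad t_*=\sqrt{1-\kappa}.
\end{equation}

Taking $u=x\cdot\e$ in (\ref{flow}) gives
\begin{equation}\label{qvol}
q_*\le1-m/|C|<1 .
\end{equation}
Also $q_*>0$. Indeed, the skew-symmetric matrix field $M=(\e\otimes x-x\otimes\e)/(d-1)$ has divergence $\e$. If $\chi\in C_c^\infty(\inte C)$ equals $1$ near $K$, then $q(\e-\operatorname{div}(\chi M))$ is a flow of rate $q$ for small $q>0$.

Thus $0<t_*<1$. It follows that, on either of $\Gamma_\pm$,
\begin{equation}\label{band}
\mu\{|s-t|\le\delta\}\lesssim\delta\qquad\text{for }|t|\le t_*,\ \delta>0 .
\end{equation}

\begin{theorem}\label{main}
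For every $V>0$ and every medium satisfying {\rm(i)} and {\rm(ii)},
\begin{equation}\label{bounds}
\int_{-t_*}^{t_*}(t_*-|t|)^2\,dw(t)\ \lesssim\ \mathrm R(V)\ \lesssim\ \int_{-1}^{t_*}(t_*-t)\,dw(t).
\end{equation}
Moreover, there is a sequence of admissible bodies $\B_k$, independent of $\sigma$ and $V$, such that the upper bound holds for $\limsup_k R(\B_k)$.
\end{theorem}

In words, the particles in the cone $s>t_*$ can be carried past the body at arbitrarily small cost, and this is impossible for any wider cone.

\section{Solution of the Problem -- the Lower Bound}\label{sec:3}

We first compare the flux of a cone of particles with the room available to it.

\begin{lemma}\label{phase}
For every body $\B\subset C$, every Lipschitz function $u$ on $C$, and $|t|<1$,
\[
(1-t^2)^{\frac{d-1}2}F(u)\le\int_{C\setminus\B}|\nabla u|\,dx+\frac{\max|u|}{a_{d-1}}\;\mu(Z_t).
\]
\end{lemma}

\begin{proof}
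By approximation, we may assume that $u$ is smooth. Let $W\subset(C\setminus\B)\times S^{d-1}$ be the set of states visited by the particles entering through $\Gamma_-^t$. Differentiating $u$ along trajectories, and using $\int_{S^{d-1}}(\omega\cdot\xi)_+\,d\omega=a_{d-1}|\xi|$, one obtains
\[
\int_{\Gamma_-^t}\bigl(u(x^+)-u(x)\bigr)\,d\mu=\int_W\omega\cdot\nabla u\,dx\,d\omega
\le a_{d-1}\int_{C\setminus\B}|\nabla u|\,dx .
\]
The left side equals $\int_{S(\Gamma_-^t)}u\,d\mu-\int_{\Gamma_-^t}u\,d\mu$. It differs by at most $\max|u|\,\mu(Z_t)$ from
\[
\int_{\Gamma_+^t}u\,d\mu-\int_{\Gamma_-^t}u\,d\mu
=\int_{\partial C}u\;n_x\cdot\Bigl(\int_{s>t}\omega\,d\omega\Bigr)d\HH .
\]
It remains to note that $\int_{s>t}\omega\,d\omega=a_{d-1}(1-t^2)^{(d-1)/2}\,\e$.
\end{proof}

For a Lipschitz function $u$ define
\begin{equation}\label{N}
N(u)=\max_{J\in\mathcal J}\int_C J\cdot\nabla u\,dx
=\min_{\lambda\ge0}\Bigl\{\lambda\Omega+\int_{C\setminus K}(|\nabla u|-\lambda)_+\,dx\Bigr\}.
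\end{equation}
To check the second equality, note that ``$\le$'' holds for all $J$ and $\lambda$. Equality is reached when $J=\nabla u/|\nabla u|$ on a subset of $C\setminus K$ of volume $\Omega$ where $|\nabla u|$ is largest, $J=0$ elsewhere, and $\lambda$ is the threshold value of $|\nabla u|$. If $\{\nabla u\ne0\}\setminus K$ has volume at most $\Omega$, take this whole set and $\lambda=0$.

For every admissible body,
\begin{equation}\label{BN}
\int_{C\setminus\B}|\nabla u|\,dx\le N(u).
\end{equation}
By (\ref{flow}), $N(u)\ge q_*F(u)$. The next lemma shows that this inequality is sharp, and that almost optimal functions can be chosen uniformly bounded.

\begin{lemma}\label{dual}
Let $q_*<q<\bar q:=(1+q_*)/2$. There is a Lipschitz function $u$ on $C$ such that $F(u)=1$, $N(u)\le q$ and $\max|u|\lesssim1$, uniformly in $q$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the closure in $L^2(C;\RR^d)$ of the gradients of smooth functions. The fields satisfying (\ref{flow}) form the closed affine subspace $q\e+\mathcal G^\perp$. Since $q>q_*$, it misses the weakly compact convex set $\mathcal J$. The two sets are strictly separated by a vector, which must belong to $\mathcal G$. Approximating this vector by a gradient and normalizing, we find a smooth $u$ with $F(u)=1$ and $N(u)\le q$.

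We now truncate $u$ by Stampacchia's method. Fix $\beta\in(0,1)$ with $K\subset\beta C$. The set $G=\inte C\setminus\beta C$ is a connected Lipschitz domain. Let $\lambda$ realize the minimum in (\ref{N}). Then $\lambda\le1/\Omega$ and $\int_G|\nabla u|\le1+|C|/\Omega$. After adding a constant to $u$, the Poincar\'e inequality gives $\int_G|u|\lesssim1$.

For $k>0$ put $u_k=\max\{-k,\min\{u,k\}\}$, $f_k=u-u_k$, and
\[
\alpha(k)=|G\cap\{|u|>k\}|,\qquad D(k)=\int_G|\nabla f_k|,\qquad y(k)=\int_G|f_k|=\int_k^\infty\alpha .
\]
Then $\alpha(k)\lesssim1/k$. As soon as $\alpha(k)\le|G|/2$, the function $f_k$ vanishes on half of $G$, and the Sobolev--Poincar\'e and H\"older inequalities give
\begin{equation}\label{sob}
y\lesssim\alpha^{1/d}D .
\end{equation}
Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $0$ on $\beta C$ and to $1$ on $\partial C$. Then
\[
F(f_k)=F(\chi f_k)\le D+y\max|\nabla\chi| .
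\]
Fix $\theta>0$ with $(1+\theta)(\bar q+\theta)\le1-\theta$. By the above, there is $k_1\lesssim1$ such that for all $k\ge k_1$ one has (\ref{sob}) and
\[
F(u_k)\ge1-(1+\theta)D,\qquad \lambda\alpha\le\theta .
\]
At almost every point, one of $\nabla u_k$, $\nabla f_k$ vanishes. Using the same $\lambda$ in (\ref{N}) for $u_k$, we get
\[
0\le N(u_k)\le N(u)-\int_{C\setminus K}(|\nabla f_k|-\lambda)_+\,dx\le q-D+\lambda\alpha .
\]
Hence $D\le\bar q+\theta$, and for $k\ge k_1$
\begin{equation}\label{trunc}
F(u_k)\ge\theta,\qquad N(u_k)-qF(u_k)\le\lambda\alpha-\theta D .
\end{equation}

Suppose that $\lambda\alpha>\theta D$ throughout an interval $[k_1,k_2]$. On this interval $y>0$, and $y\lesssim\alpha^{(d+1)/d}$ by (\ref{sob}). Since $y'=-\alpha$ almost everywhere, this means that $-(y^{1/(d+1)})'\gtrsim1$. As $y(k_1)\lesssim1$, it follows that $k_2\lesssim1$. Consequently $\lambda\alpha\le\theta D$ for some $k$ with $k_1\le k\lesssim1$. By (\ref{trunc}), the function $u_k/F(u_k)$ has the required properties.
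\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $\B$ be admissible and $|t|\le t_*$. Insert the function of Lemma~\ref{dual} in Lemma~\ref{phase}, use (\ref{BN}), and let $q\downarrow q_*$. This gives
\[
\mu(Z_t)\gtrsim(1-t^2)^{\frac{d-1}2}-(1-t_*^2)^{\frac{d-1}2}\gtrsim t_*-|t| .
\]
By (\ref{band}), $|s-t|\gtrsim\mu(Z_t)$ on at least half of $Z_t$. Lemma~\ref{layer} now yields
\[
\phi_\B(t)\gtrsim\mu(Z_t)^2\gtrsim(t_*-|t|)^2 .
\]
For the other values of $t$ one has $\phi_\B(t)\ge0$. Integration against $dw$ completes the proof.
\end{proof}

\section{Solution of the Problem -- Construction of the Bodies}\label{sec:4}

In this section $D$ denotes the open unit ball of $\RR^{d-1}$. We need three auxiliary lemmas. The first describes the motion in one thin channel.

Let $\gamma:[0,\ell]\to\RR^d$ be a smooth embedded arc, parametrized by length $z$, whose tangent $T=\gamma'$ equals $\e$ at both ends. Let $E(z):\RR^{d-1}\to T(z)^\perp$ be a smooth family of linear isometries. For smooth functions $b(z)\in\RR^{d-1}$ and $r(z)>0$, and for small $\varepsilon>0$, the map
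\begin{equation}\label{channel}
\Phi(z,y)=\gamma(z)+\varepsilon E(z)\bigl(b(z)+r(z)y\bigr)
\end{equation}
embeds $[0,\ell]\times\bar D$ in $\RR^d$. We call $\Phi([0,\ell]\times D)$ a \emph{channel}. Its \emph{inlet} is the disc $z=0$, its \emph{outlet} is the disc $z=\ell$, and its wall $|y|=1$ is reflecting.

\begin{lemma}\label{adiabatic}
Let $0<t_1<1$, $r(\ell)=r(0)$, and $r(0)^2(1-t_1^2)<\min r^2$. For small $\varepsilon$, almost every particle entering the inlet with $s\ge t_1$ leaves through the outlet, and its value of $s$ changes by $O(\varepsilon)$, uniformly over these particles.
\end{lemma}

\begin{proof}
Consider a trajectory of unit speed with finitely many reflections. The field $X=\partial_z\Phi=T+O(\varepsilon)$ is tangent to the wall. Hence $p=\omega\cdot X$ does not change at reflections.

Between reflections, let a dot denote the time derivative. Then
\[
\omega=\dot zX+\xi,\qquad\text{where }\ \xi=E\zeta\perp T,\quad \zeta=\varepsilon r\dot y .
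\]
Taking the scalar product with $T$ shows that $\dot z=O(1)$. Therefore
\[
\omega=\dot zT+\xi+O(\varepsilon),\qquad p=\dot z+O(\varepsilon),\qquad |\xi|^2=1-p^2+O(\varepsilon).
\]
Further,
\[
\dot X=\dot z\,\partial_z^2\Phi+\varepsilon(rE)'\dot y=\dot z\,T'+\frac{r'}r\,\xi+E'\zeta+O(\varepsilon).
\]
Since $E$ is an isometry onto $T^\perp$, one has $\xi\cdot E'\zeta=0$ and $T\cdot E'\zeta=-T'\cdot\xi$. Thus the terms containing the curvature $T'$ cancel in $\dot p=\omega\cdot\dot X$, and
\[
\dot p=\frac{r'}r\,(1-p^2)+O(\varepsilon).
\]
It follows that $I=r(z)^2(1-p^2)$ is continuous along the trajectory and satisfies $\dot I=O(\varepsilon)$, whatever the number of reflections.

Define $p_0>0$ by $4p_0^2=1-r(0)^2(1-t_1^2)/\min r^2$. Initially $p=s+O(\varepsilon)>0$. While the particle is in the channel, and up to the time $\ell/p_0$, the estimate for $\dot I$ gives $p^2\ge4p_0^2-O(\varepsilon)$. By continuity $p$ stays positive, so $\dot z>p_0$ for small $\varepsilon$. The particle therefore reaches the outlet before that time. There $r=r(0)$ and $X=\e+O(\varepsilon)$, and the estimate for $\dot I$ gives the assertion.
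\end{proof}

The cross sections of a channel must remain round, whereas a flow distorts the cross sections of its stream tubes. The second lemma reconciles these facts. It is in the spirit of Lax's approximation of measure-preserving maps by permutations of cubes \cite{Lax}, but the pieces must move continuously without colliding.

\begin{lemma}\label{sliding}
Let $A:[0,\ell]\to SL(d-1,\RR)$ be continuous, with $A(0)$ the identity, and let $\eta>0$. There are finitely many numbers $r_i>0$ and smooth paths $b_i(z)$ such that $\sum r_i^{d-1}>1-\eta$ and, for each $z$, the closed balls $b_i(z)+r_i\bar D$ are disjoint and lie in $A(z)D$.
\end{lemma}

\begin{proof}
The case $d=2$ is trivial. For $d\ge3$, call a map $y\mapsto y+\alpha y_je_i$ a \emph{shear}; here $i\ne j$ and $e_i$ is a coordinate vector. A unimodular matrix close to the identity is a product of a bounded number of shears close to the identity. This follows from Gaussian elimination, because two small shears turn
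\[
\begin{pmatrix}1&\alpha\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \alpha'&1\end{pmatrix}
\qquad\text{into}\qquad
\begin{pmatrix}1+\alpha\alpha'&0\\0&(1+\alpha\alpha')^{-1}\end{pmatrix},
\]
which takes care of the diagonal factors.

Hence $A$ is a uniform limit of continuous paths $\tilde A$ of the following kind. The path starts at the identity. On each interval $[z_k,z_{k+1}]$ of a finite partition, $\tilde A(z)\tilde A(z_k)^{-1}$ is a shear with fixed indices $i,j$ and with a continuous coefficient $\alpha(z)$ vanishing at $z_k$.

Replace each such shear by the map
\[
y\mapsto y+\alpha(z)\,\delta\lfloor y_j/\delta\rfloor\,e_i .
\]
This is a bijection of $\RR^{d-1}$ which slides each layer of thickness $\delta$ along itself. Composing these maps in the same order, we get bijections $g_z$ that converge to $\tilde A(z)$ as $\delta\to0$, uniformly in $z$ and $y$.

Fix a closed ball $D'\subset D$ with $|D'|>(1-\eta)|D|$. Choose $\tilde A$, and then $\delta$, so that $g_z(D')\subset A(z)D$ for all $z$. Each of the finitely many stages cuts the current image of $D'$ by finitely many hyperplanes. So $D'$ splits into finitely many convex pieces, on each of which $g_z$ is a translation depending continuously on $z\in[0,\ell]$.

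In the interiors of the pieces choose finitely many disjoint closed balls of total volume greater than $(1-\eta)|D|$. Their images under $g_z$ are disjoint balls in $A(z)D$ with continuously moving centers. By compactness, their distances from one another and from $\partial(A(z)D)$ are bounded away from zero. The paths of the centers can therefore be made smooth.
\end{proof}

\begin{lemma}\label{smooth}
For $0<q<q_*$ there is a smooth divergence-free field $J$ on $\RR^d$ which vanishes on $K$, equals $q\e$ outside a compact subset of $\inte C$, and satisfies $|J|\le1$ and $\int_C|J|<\Omega$.
\end{lemma}

\begin{proof}
Take a flow $J_0$ of rate $q_0>q$, extended to $\RR^d$. Since $\partial K$ is Lipschitz, a partition of unity gives a smooth vector field that points transversally out of $K$ along $\partial K$ and equals $-x$ outside a compact subset of $\inte C$. Let $\psi$ be its flow at a small time $\tau>0$. Then $\psi(K)$ contains a neighborhood of $K$, $\psi(x)=e^{-\tau}x$ outside $C$, and the differential $\psi'$ differs from the identity by $O(\tau)$.

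Define $J_1$ by $J_1\circ\psi=\psi'J_0/\det\psi'$. This field is divergence free, vanishes near $K$, and equals $e^{(d-1)\tau}q_0\e$ outside $e^{-\tau}C$. Also $|J_1|\le1+O(\tau)$ and $\int_C|J_1|\le\Omega+O(\tau)$. Mollify $J_1$ with a sufficiently small radius and multiply the result by $e^{-(d-1)\tau}q/q_0$. For small $\tau$ this gives the required field.
\end{proof}

We can now build the bodies.

\begin{lemma}\label{bodies}
There is a sequence of admissible bodies along which
\[
\int_{\Gamma_-^{t_*}}(s-s^+)_+\,d\mu\to0 .
\]
\end{lemma}

\begin{proof}
Fix $t_*<t_1<t_2<1$. By (\ref{kappa}), we can choose $q<q_*$ with
\begin{equation}\label{choice}
1-t_1^2<q^{2/(d-1)} .
\end{equation}
Let $J$ be the field of Lemma~\ref{smooth}.

\emph{Step 1: a solid block.} Choose $\beta<1$ so close to $1$ that $J=q\e$ outside a compact subset of $\inte\beta C$, and that $|\beta C|-\int_C|J|>m$. Take a fine cubic grid with one axis parallel to $\e$. Let $P$ be the union of its closed cubes that meet $\inte\beta C$. Then $K\subset\beta C\subset P\subset\inte C$, the interior of $P$ is connected, and $J=q\e$ near $\partial P$.

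Up to a set of dimension $d-2$, the boundary $\partial P$ consists of relatively open faces of cubes. Call such a face \emph{front}, \emph{rear} or \emph{lateral} if its outer normal is $-\e$, $\e$ or orthogonal to $\e$, respectively. Let $\Sigma$ be the union of the front faces, and $|\Sigma|$ its area.

\emph{Step 2: streamlines.} Follow the integral curve of $J$ from $x\in\Sigma$ until it first returns to $\partial P$, and let $\ell(x)$ be its length. These curves are disjoint, and the map from the pair (starting point, time) to the current point has Jacobian $q$. Since $|P|<\infty$, almost every curve returns in finite time, and
\begin{equation}\label{length}
q\int_\Sigma\ell\,d\HH\le\int_P|J|\,dx .
\end{equation}
A curve reaches $\partial P$ from inside in the direction $\e$, so it cannot end on a front or lateral face. The curves ending on a given $(d-2)$-dimensional face of the grid fill zero volume. Hence the set $\Sigma_0$ of points whose curves end on a rear face has full measure in $\Sigma$. By transversality, $\Sigma_0$ is relatively open and $\ell$ is continuous on it.

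\emph{Step 3: channels in one stream tube.} Let $\eta>0$ be small, and fix $x\in\Sigma_0$. Parametrize its curve $\gamma$ by length $z\in[0,\ell]$, $\ell=\ell(x)$, and choose $E(z)$ as above. Let $D_{x,\varepsilon}\subset\Sigma_0$ be the closed disc of small radius $\varepsilon$ about $x$. The union of the curves starting from this disc is its \emph{stream tube}.

For small $y$, the curve starting from $x+E(0)y$ can be written as $z\mapsto\gamma(z)+E(z)H_z(y)$, $0\le z\le\ell$. The maps $H_z$ are local diffeomorphisms fixing $0$ and depending smoothly on $z$. Let $A(z)$ be the differential of $H_z$ at $0$. Then $A(0)$ is the identity, and conservation of flux gives
\[
\det A(z)=\frac q{|J(\gamma(z))|}\ge q .
\]
Thus $\Lambda=(\det A)^{1/(d-1)}$ is at least $q^{1/(d-1)}$, and it equals $1$ near both ends. So there is a smooth function $h$ such that
\[
q^{1/(d-1)}\le h\le\Lambda,\qquad h(0)=h(\ell)=1,\qquad \int_0^\ell h^{d-1}dz<q\ell+\eta .
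\]
It suffices to take $h\le1$, equal to $q^{1/(d-1)}$ outside two short end intervals.

Apply Lemma~\ref{sliding} to $A/\Lambda$, and form the channels (\ref{channel}) with
\[
b=\Lambda b_i,\qquad r=r_ih .
\]
The balls $\Lambda b_i+r_ih\bar D$ lie in the balls $\Lambda(b_i+r_i\bar D)$. They are therefore disjoint and contained in $(1-\delta)A(z)D$, with some $\delta>0$ independent of $z$. For small $\varepsilon$ one has $\varepsilon(1-\delta)A(z)D\subset H_z(\varepsilon D)$ for all $z$. Hence, for all sufficiently small $\varepsilon$, depending on $x$ and $\eta$, the following properties hold.

(a) The channels have disjoint closures and lie in the stream tube of $D_{x,\varepsilon}$. Their outlets lie on a rear face.

(b) Their inlets cover a fraction greater than $1-\eta$ of $D_{x,\varepsilon}$.

(c) Their total volume is at most $\int_{D_{x,\varepsilon}}(q\ell+\eta)\,d\HH$.

(d) Almost every particle entering an inlet with $s\ge t_1$ leaves the outlet with $s$ changed by at most $\eta$.

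Here (c) holds because the volume is at most $(1+O(\varepsilon))\,\varepsilon^{d-1}a_{d-1}\int h^{d-1}dz$ and $\ell$ is continuous. Property (d) follows from Lemma~\ref{adiabatic} and (\ref{choice}).

\emph{Step 4: the body.} By Vitali's covering theorem, finitely many disjoint discs $D_{x,\varepsilon}$ with the properties (a)--(d) cover all of $\Sigma$ except for an area at most $\eta|\Sigma|$. Their stream tubes are disjoint. They also miss $K$, where $J=0$. Let $\B$ be $P$ with all the corresponding channels removed. Then $\B$ is compact with piecewise smooth boundary, and $K\subset\B\subset C$. By (c) and (\ref{length}),
\[
|\B|\ge|P|-\int_C|J|-\eta|\Sigma|>m
\]
if $\eta$ is small.

For $d\ge3$ the interior of $\B$ is connected. Indeed, for small $\delta$ each channel is surrounded by the connected layer $\Phi((0,\ell)\times\{1<|y|<1+\delta\})\subset\inte\B$. A path in $\inte P$ that meets the closed channel can be diverted through this layer. Thus $\B$ is admissible.

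\emph{Step 5: the loss of momentum.} A particle may meet $P$ several times. Say that an \emph{encounter} begins when it arrives at $\partial P$ from outside. The encounter is either one reflection or one stay in a channel. Between encounters $s$ is constant.

Put $f(s)=\max\{s,t_1\}$. An encounter can decrease $f(s)$ only if it begins with $s>t_1>0$, and hence on a front or lateral face. Reflection in a lateral face preserves $s$. At an inlet the decrease is at most $\eta$, by (d). On the rest of $\Sigma$, whose area is at most $2\eta|\Sigma|$, the decrease is at most $1$.

The map from the initial state in $\Gamma_-$ to the state at the beginning of the $j$th encounter is injective and preserves measure, where it is defined. Its images for different $j$ are disjoint, since a state determines its past. Summing the decreases over all encounters, we obtain
\[
\int_{\Gamma_-}\bigl(f(s)-f(s^+)\bigr)_+\,d\mu\le3a_{d-1}|\Sigma|\,\eta .
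\]
For $s>t_2$ one has $(s-s^+)_+\le\frac2{t_2-t_1}\,(f(s)-f(s^+))_+$. Therefore
\[
\int_{\Gamma_-^{t_*}}(s-s^+)_+\,d\mu\le2\mu\{t_*<s\le t_2\}+\frac{6a_{d-1}|\Sigma|}{t_2-t_1}\,\eta .
\]
The block $P$ does not depend on $\eta$. So the right side can be made arbitrarily small by choosing first $t_2$ close to $t_*$, and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $\B_k$ be the bodies of Lemma~\ref{bodies}. Uniformly in $t$,
\[
\phi_{\B_k}(t)\le2\mu\{t<s\le t_*\}+o(1),
\]
and $\mu\{t<s\le t_*\}\lesssim(t_*-t)_+$ by (\ref{band}). Integrate against the finite measure $dw$ and use Lemma~\ref{layer}.
\end{proof}

\section{Bounded and Gaussian Distributions of Velocities -- Explicit Results}\label{sec:5}

Let $r_0=\sup\{r:\sigma(r)>0\}\in(0,\infty]$ be the maximal thermal speed.

\begin{theorem}\label{critical}
One has $\mathrm R(V)=0$ if $V\ge r_0/\sqrt\kappa$, and $\mathrm R(V)>0$ if $0<V<r_0/\sqrt\kappa$.
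\end{theorem}

\begin{proof}
For $t\le t_*$ and $r\ge0$ one has $r^2-2rVt+V^2\ge\kappa V^2$. If $\sqrt\kappa\,V\ge r_0$, then $w=0$ on $[-1,t_*]$, and (\ref{bounds}) gives $\mathrm R(V)=0$.

Conversely, let $\mathrm R(V)=0$. Then $w(t_*)=w(0)$ by (\ref{bounds}). Since $\sigma$ is continuous and monotone, (\ref{w}) gives
\[
\sigma\bigl(\sqrt{r^2-2rVt_*+V^2}\bigr)=\sigma\bigl(\sqrt{r^2+V^2}\bigr)\qquad\text{for all }r>0 .
\]
Every $\zeta\ge\sqrt\kappa\,V$ equals the first square root for some $r\ge Vt_*$. Hence $\sigma(\zeta)\le\sigma(\sqrt{\zeta^2+2V^2t_*^2})$. Iterating this inequality gives $\sigma(\zeta)\le\lim_{r\to\infty}\sigma(r)=0$. Thus $r_0\le\sqrt\kappa\,V$.
\end{proof}

Now let the medium be an ideal gas, $\sigma(r)=(2\pi)^{-d/2}e^{-r^2/2}$.

\begin{theorem}\label{gauss}
In the gaussian medium, for all $V\ge1$,
\[
V^{d-3}e^{-\kappa V^2/2}\ \lesssim\ \mathrm R(V)\ \lesssim\ V^{d-1}e^{-\kappa V^2/2}.
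\]
\end{theorem}

\begin{proof}
From (\ref{w}),
\[
w'(t)=(2\pi)^{-d/2}\,V e^{-V^2(1-t^2)/2}\int_0^\infty r^{d+2}e^{-(r-Vt)^2/2}\,dr .
\]
Let $V\ge1$ and $t_*/2\le t\le t_*$. The last integral is $\asymp V^{d+2}$, and $1-t^2=\kappa+(t_*-t)(t_*+t)$ with $t_*\le t_*+t\le2t_*$. Therefore
\[
\int_{t_*/2}^{t_*}(t_*-t)^j\,w'(t)\,dt\asymp V^{d+3-2(j+1)}e^{-\kappa V^2/2},\qquad j=1,2 .
\]
With $j=2$ this gives the lower bound. With $j=1$ it gives the upper bound, because the rest of the right-hand integral in (\ref{bounds}) is at most
\[
2w(t_*/2)\lesssim V^{d+1}e^{-V^2(1-t_*^2/4)/2},
\]
and $1-t_*^2/4>\kappa$.
\end{proof}

In physical units, $V^2/2=m_0U^2/(2k_B\Theta)$, where $m_0$ is the mass of a molecule, $U$ the speed of the body, $\Theta$ the temperature, and $k_B$ Boltzmann's constant. Theorem~\ref{gauss} is thus a law of Arrhenius type. Its activation energy is the fraction $\kappa$ of the kinetic energy $m_0U^2/2$.

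Let us compute $\kappa$ in two cases.

1) \emph{Only the volume is constrained.} If $K=\varnothing$, the constant field $(1-m/|C|)\,\e$ is a flow. By (\ref{qvol}),
\[
\kappa=\Bigl(1-\frac m{|C|}\Bigr)^{2/(d-1)},
\]
whatever the shape of the container. For instance, let $d=3$ and let the body fill at least three quarters of a cylinder. The critical velocity is then twice the maximal thermal speed, however short the cylinder is.

2) \emph{Concentric balls.} Let $K$ and $C$ be the balls of radii $a<1$ and $1$ about the origin, and let $m=|K|$. In the shell $a<|x|<1$ put
\[
J=\e-a^{d-1}\,\frac{(x\cdot\e)\,x}{|x|^{d+1}} .
\]
This field is divergence free. Its tangential component is that of $\e$, and its radial component is that of $\e$ multiplied by $1-(a/|x|)^{d-1}$. Hence $|J|\le1$, and $J$, extended by zero to $K$, is a flow of rate $1-a^{d-1}$. No larger rate is possible. Indeed, the flux through the sections $\{x\cdot\e=z\}$ must avoid $K$, and the fraction of the section outside $K$ tends to $1-a^{d-1}$ as $z\to0$. Thus
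\[
\kappa=(1-a^{d-1})^{2/(d-1)} .
\]
In $\RR^3$, the least resistance of a body between the two balls satisfies
\[
e^{-(1-a^2)V^2/2}\lesssim\mathrm R(V)\lesssim V^2e^{-(1-a^2)V^2/2},\qquad V\ge1 .
\]

\section{Conclusions and Final Comments}

We have determined exactly when resistance can be made arbitrarily small in the presence of thermal motion. In an ideal gas this never happens, but the unavoidable resistance is exponentially small in the inverse temperature. One maximal flow constant gives both the threshold and the exponent.

Resistance also need not increase with velocity. In the gaussian medium all admissible bodies have resistance at least $\mathrm R(1)>0$ at $V=1$. By Theorem~\ref{gauss}, some of them have, at a larger velocity, a resistance smaller than this by any prescribed factor.

Several questions remain open. Theorem~\ref{gauss} locates the factor in front of the exponential only between $V^{d-3}$ and $V^{d-1}$. The results concern the infimum, and we do not claim that one fixed body has exponentially small resistance for all large $V$. Finally, in the plane the channels cut the body into pieces, so only the lower bound is proved for connected two-dimensional bodies.

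\end{document}
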